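# Well-Conditioned Convex Simple Bilevel Optimization with an Averaging Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a convex simple bilevel problem can jump under an arbitrarily small change of the lower-level objective. We ask how stably an $(\epsilon_f,\epsilon_g)$-optimal solution can be chosen. We show that every rule that adds a fixed regularizer to the lower-level objective has Lipschitz constant $\Omega(1/(\epsilon_f\epsilon_g))$. We then give an averaging method whose constant is $\mathcal O(4^{\log^*(1/\epsilon_f)}/\epsilon_g)$ in every dimension, where $\log^*$ is the iterated logarithm. The order $1/\epsilon_g$ is necessary even without an upper level. The method keeps the near-optimal operation complexity $\tilde{\mathcal O}(\max\{\sqrt{L_{f_1}/\epsilon_f},\sqrt{L_{g_1}/\epsilon_g}\})$. For problems indexed by a Euclidean parameter, a dimension-free selection theorem removes the iterated logarithm. Under a Hölderian error bound of order $r\ge2$, the optimal constant is $\Theta(\epsilon_f^{-r})$ for a single rule serving all problems, but only $\Theta(\epsilon_f^{-(r-1)})$ along a Euclidean family.

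## 1 INTRODUCTION

Let $X\subset\mathbb R^n$ be compact and convex, and let $f=f_1+f_2$ and $g=g_1+g_2$ be composite convex functions. We consider the simple bilevel problem

$$\min_{x}\ f(x)\quad\text{s.t.}\quad x\in X_g^*:=\operatorname*{arg\,min}_{z\in X}g(z).\tag{P}$$

Write $p^*$ for its optimal value and $g^*=\min_Xg$. A point $\hat x\in X$ is *$(\epsilon_f,\epsilon_g)$-optimal* if

$$f(\hat x)-p^*\le\epsilon_f,\qquad g(\hat x)-g^*\le\epsilon_g.\tag{1}$$

Wang, Shi and Jiang (2024) find such a point at a near-optimal rate by bisection. One of their motivations is the numerical instability of the relaxed constraint $g(x)\le g^*+\epsilon$. Their analysis, however, does not address how the computed point depends on $f$ and $g$.

Some instability is built into (P). Take $X=[-1,1]$, $f(x)=-x$ and $g(x)=\theta x$. As $\theta$ passes through zero, both the solution and $p^*$ jump by $2$. Hence no continuous rule achieves $|f(\hat x)-p^*|\le\epsilon_f$ with $\epsilon_f<1$. Criterion (1) is one-sided and escapes this argument. This suggests a question:

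> *What is the smallest Lipschitz constant of a map that sends $(f,g)$ to an $(\epsilon_f,\epsilon_g)$-optimal solution, and can a fast method attain it?*

This constant is the condition number of criterion (1). It measures how far a trained model must move when one sample is replaced, and how regular a follower's response can be in a general bilevel problem.

### 1.1 Our Approach

We compute logarithmically many points on a doubly regularized penalty path. Each relevant point depends on $(f,g)$ in a Lipschitz way, and a monotone scalar identifies a window of points that satisfy (1). Selecting one point by a threshold test would introduce jumps. We instead average over the window, with weights obtained by a recursion on the bisection tree of the indices.

Our contributions are as follows.

- We give a rule whose Lipschitz constant is optimal up to a factor $\mathcal O(4^{\log^*(1/\epsilon_f)})$, and which can be evaluated at the near-optimal accelerated rate (Theorem 1). Every fixed regularizer loses a factor $1/\epsilon_f$ (Proposition 2).
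- For families indexed by a Euclidean parameter, we determine the optimal constant up to an absolute factor (Theorem 2).
- Under a Hölderian error bound, we determine the optimal constants in both settings. They differ by a full power of $\epsilon_f$ (Theorem 3 and Proposition 3).

**Table 1.** Dimension-free Lipschitz constants with respect to $g$. Only the dependence on accuracy is shown. In the last two rows, $\epsilon_g\asymp\epsilon_f^r$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Fixed regularizer | $\Omega(1/(\epsilon_f\epsilon_g))$ | $\mathcal O(1/(\epsilon_f\epsilon_g))$ (classical) |
| One rule for all problems | $\Omega(1/\epsilon_g)$ | $\mathcal O(4^{\log^*(1/\epsilon_f)}/\epsilon_g)$ |
| Euclidean family | $\Omega(1/\epsilon_g)$ | $\mathcal O(1/\epsilon_g)$ |
| Error bound, one rule for all problems | $\Omega(\epsilon_f^{-r})$ | $\mathcal O(\epsilon_f^{-r})$ |
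| Error bound, Euclidean family | $\Omega(\epsilon_f^{-(r-1)})$ | $\mathcal O(\epsilon_f^{-(r-1)})$ |

### 1.2 Related Work

One line of work studies the cost of reaching (1). Near-optimal root-finding methods are given by Wang et al. (2024), Zhang et al. (2024) and Jiang et al. (2024). Song et al. (2026) give sharp accuracy bounds for Tikhonov regularization. These results concern one fixed problem. For the Lipschitz constant, the best dimension-free bound we know is the one supplied by Tikhonov regularization, which we recall in Section 2.

A second line studies perturbations. Lignola and Morgan (1997) prove qualitative stability of regularized bilevel problems. Masiha et al. (2026) differentiate a selected solution when the lower-level minimizers form a manifold. At a single level, sets of approximate minimizers vary in a Lipschitz way (Attouch and Wets, 1993), but selecting a point from a general convex set costs a factor of order $\sqrt n$ (Przesławski and Yost, 1989). Regularization gives uniform stability (Bousquet and Elisseeff, 2002), which Attia and Koren (2022) combine with acceleration. Corollary 1 is a bilevel counterpart of their result.

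We borrow three ideas. Regularizing a Lagrangian in both variables is standard (Koshal et al., 2011). The recursion in Lemma 2 adapts those used for private interior points and replicable medians (Beimel et al., 2013; Bun et al., 2015; Impagliazzo et al., 2022). Lemma 3 is a quantitative form of the selection theorem of Browder (1968), and its proof is in the spirit of convex-envelope proofs of Kirszbraun's theorem (Azagra et al., 2021).

## 2 PRELIMINARIES

The norm $\|\cdot\|$ is Euclidean. For $h:X\to\mathbb R$, let $[h]$ be its Lipschitz constant, and let $\operatorname{osc}h=\sup_Xh-\inf_Xh$. If $h$ is differentiable, then $[h]\le\sup_X\|\nabla h\|$. We write $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$.

A *rule* assigns an $(\epsilon_f,\epsilon_g)$-optimal point to every problem in a given class. Unless stated otherwise, perturbations are measured by $[f-f']$ and $[g-g']$.

If $\varphi$ and $\varphi'$ are $\mu$-strongly convex on $X$, adding their quadratic growth inequalities shows that their minimizers are within distance $[\varphi-\varphi']/\mu$. Thus the Tikhonov point

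$$x=\operatorname*{arg\,min}_X\ \Big\{g+\lambda f+\frac\mu2\|\cdot\|^2\Big\}$$

is $1/\mu$-Lipschitz in $g$. If $X$ lies in the ball of radius $R$ about the origin, comparison with a solution of (P) gives

$$g(x)-g^*+\lambda\,(f(x)-p^*)\le\mu R^2/2.\tag{2}$$

The choices $\lambda=\epsilon_g/(\epsilon_f+2R[f])$ and $\mu=2\lambda\epsilon_f/R^2$ ensure (1). They give the first upper bound in Table 1.

### 2.1 Assumptions

**Assumption 1.**

(i) The set $X$ is nonempty, compact and convex, and $\|x\|\le R$ on $X$. The functions $f$ and $g$ are convex and Lipschitz on $X$, and $[f]\le B_f$.

(ii) The functions $f_1,f_2,g_1,g_2$ are closed and convex. The gradients $\nabla f_1$ and $\nabla g_1$ are $L_{f_1}$- and $L_{g_1}$-Lipschitz on $\mathbb R^n$, and a bound $B_g\ge[g]$ is known. The proximal mapping of $af_2+bg_2+\delta_X$ is available for all $a,b\ge0$, where $\delta_X$ is the indicator function of $X$.

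**Remark 1.** Part (ii) is used only to count operations. An operation is one function value, gradient or proximal mapping. We use the combined proximal oracle of Jiang et al. (2024), rather than the level-set oracle of Wang et al. (2024). For an elastic-net upper level and an $\ell_1$-ball constraint, it is a soft-thresholding step.

## 3 MAIN ALGORITHM AND STABILITY ANALYSIS

### 3.1 Averaging Method

In this subsection, we rescale the variable so that $R=1$. Define

$$F=\frac f{\epsilon_f},\qquad G=\frac{9g}{\epsilon_g}-\gamma_0,\qquad\gamma_0=\min_{x\in X}\Big\{\frac{9g(x)}{\epsilon_g}+\frac12\|x\|^2\Big\}.$$

Then $-\frac12\le\min_XG\le0$. Unlike $g^*$, the offset $\gamma_0$ can be computed at a linear rate.

Let $J=\lceil\log_2(2+2B_fR/\epsilon_f)\rceil$, and put $\lambda_j=2^{j-J}$ for $0\le j\le J$. Let $y_j=(x_j,t_j)$ be the unique saddle point on $X\times[0,\infty)$ of

$$\mathcal L_j(x,t)=\lambda_jF(x)+t\,G(x)+\tfrac12\|x\|^2-\tfrac12t^2,\tag{3}$$

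and put $\rho_j=\|y_j\|$. The next lemma shows that $\rho_j$ certifies both parts of (1).

**Lemma 1.** *Under Assumption 1(i), the following hold.*

*(i) We have $\rho_0\le2$ and $\rho_j\le\rho_{j+1}\le2\rho_j$.*

*(ii) If $\rho_j\ge1$ or $j=J$, then $f(x_j)\le p^*+\epsilon_f/2$. If $\rho_j\le4$, then $g(x_j)\le g^*+\epsilon_g/2$.*

*(iii) Let primes refer to a second problem. If $\min\{\rho_j,\rho_j'\}\le4$, then*

$$\|y_j-y_j'\|\le[F-F']+6[G-G'].$$

It remains to choose weights on the acceptable indices. A perturbation can move all the $\rho_j$ at once, so the weights must be stable under uniform errors in a monotone sequence.

Let $\mathcal P_N$ be the set of probability vectors on $\{0,\dots,N-1\}$. For $\pi\in\mathcal P_N$, let $H(\pi)$ be the smallest integer interval containing its support. Let $d_K$ be the maximum distance between cumulative distribution functions.

**Lemma 2.** *There are explicit maps $W_N:\mathcal P_N\to\mathcal P_N$ and constants $\Lambda_N=\mathcal O(4^{\log^*N})$ such that $W_N(\pi)$ is supported in $H(\pi)$ and*

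$$\|W_N(\pi)-W_N(\pi')\|_1\le\Lambda_N\,d_K(\pi,\pi').$$

For comparison, the identity map has a constant of order $N$.

**Algorithm 1** (averaging method).

1. Compute $y_j=(x_j,t_j)$ and $\rho_j$ from (3).
2. Set $u_j=\operatorname{clip}(\rho_j-1)$ for $j<J$, and set $u_J=1$.
3. Let $\pi$ have cumulative distribution function $u$, and set $w=W_{J+1}(\pi)$.
4. Return $S(f,g)=\sum_jw_jx_j$.

### 3.2 Stability Analysis under Assumption 1

We now restore the original scale and put

$$\Lambda=1+\Lambda_{J+1}=\mathcal O\big(4^{\log^*(2+B_fR/\epsilon_f)}\big).$$

**Theorem 1.** *Under Assumption 1(i), the point $S(f,g)$ is $(\epsilon_f/2,\epsilon_g/2)$-optimal, and any two problems satisfy*

$$\|S(f,g)-S(f',g')\|\le\Lambda R^2\left(\frac{[f-f']}{\epsilon_f}+54\,\frac{[g-g']}{\epsilon_g}\right).\tag{4}$$

*If Assumption 1(ii) also holds, a point of $X$ within distance $\eta$ of $S(f,g)$ can be computed with*

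$$\tilde{\mathcal O}\left(1+R\max\left\{\sqrt{L_{f_1}/\epsilon_f},\sqrt{L_{g_1}/\epsilon_g}\right\}\right)\tag{5}$$

*operations. The hidden factor is polylogarithmic in $B_fR/\epsilon_f$, $B_gR/\epsilon_g$ and $R/\eta$.*

Bound (4) involves neither the dimension nor any smoothness constant. By Proposition 1, both of its terms are optimal up to a factor $\mathcal O(\Lambda)$. This factor grows more slowly than any fixed iterate of the logarithm.

**Corollary 1.** *Suppose Assumption 1 holds and $g_1$ is the average of $K$ smooth convex losses, each $M$-Lipschitz on $X$. There is a deterministic algorithm that returns an $(\epsilon_f,\epsilon_g)$-optimal solution, and whose output moves by at most*

$$\mathcal O\big(\Lambda MR^2/(K\epsilon_g)\big)$$

*when one loss is replaced. Its operation complexity is (5), with*

$$\eta=\min\Big\{\frac{\epsilon_f}{2B_f},\ \frac{\epsilon_g}{2B_g},\ \frac{MR^2}{K\epsilon_g}\Big\}.$$

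Indeed, replacing one loss gives $[g-g']\le2M/K$, and the computational error adds at most $2\eta$ to (4).

**Remark 2.** The constants in Lemma 2 cannot be bounded independently of $N$ (Appendix B). Removing $\Lambda$ from (4) would therefore require a different argument.

## 4 STABILITY ANALYSIS UNDER OTHER ASSUMPTIONS

### 4.1 Problems Indexed by a Euclidean Parameter

In a general bilevel problem, the objectives depend on a leader's variable $\theta$ in a set $\Theta\subset\mathbb R^m$. A selection then only has to serve this family, and it may depend on the whole family. The following lemma applies to any such $\Theta$.

**Lemma 3.** *For each $\theta\in\Theta$, let $\Sigma(\theta)\subset X$ be closed and convex. Suppose that, for every closed ball of radius $\tau$ meeting $\Theta$, the sets $\Sigma(\theta)$ indexed by that ball have a common point. Then $\Sigma$ has a selection with Lipschitz constant at most $4R/\tau$.*

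**Theorem 2.** *Let $(f_\theta,g_\theta)_{\theta\in\Theta}$ be continuous convex functions on a set $X$ as in Assumption 1(i), with*

$$\operatorname{osc}(f_\theta-f_{\theta'})\le M_f\|\theta-\theta'\|,\qquad\operatorname{osc}(g_\theta-g_{\theta'})\le M_g\|\theta-\theta'\|.$$

*There is a selection $\hat x(\theta)$ of $(\epsilon_f,\epsilon_g)$-optimal solutions with Lipschitz constant at most*

$$8R\max\{M_f/\epsilon_f,\ M_g/\epsilon_g\}.$$

*If $M_f=0$, we may take $\epsilon_f=0$ and omit the first term.*

By Proposition 1, this bound is optimal within a factor of $64$. It depends on neither $m$ nor $n$. In particular, for a fixed upper level, the exact requirement $f(\hat x(\theta))\le p^*(\theta)$ does not change the order of the worst-case constant. This holds even when $p^*(\theta)$ is discontinuous.

### 4.2 Hölderian Error Bound

**Assumption 2.** The function $f$ is fixed. For some $\alpha>0$ and $r\ge2$, every lower-level objective under consideration satisfies

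$$\frac\alpha r\operatorname{dist}(x,X_g^*)^r\le g(x)-g^*\qquad(x\in X).$$

Following Wang et al. (2024), we couple the tolerances by

$$\zeta=\epsilon_f/B_f,\qquad\epsilon_g=\frac\alpha r\,\zeta^r.\tag{6}$$

Every point satisfying (1) is then within distance $\zeta$ of $X_g^*$. Consequently, it satisfies $|f(\hat x)-p^*|\le\epsilon_f$.

**Theorem 3.** *Suppose Assumptions 1(i) and 2 hold, and use the tolerances (6).*

*(i) There is a single rule for all such $g$ with Lipschitz constant $R^2/\epsilon_g=\mathcal O(\epsilon_f^{-r})$.*

*(ii) Every Euclidean family with $[g_\theta-g_{\theta'}]\le\|\theta-\theta'\|$ has a selection of $(0,\epsilon_g)$-optimal solutions with Lipschitz constant $8R\zeta/\epsilon_g=\mathcal O(\epsilon_f^{-(r-1)})$.*

Part (i) uses Tikhonov regularization, with a parameter of the order identified by Song et al. (2026). One might expect the better order in (ii) to extend to a single rule, as nearly happens in Theorem 1. Proposition 3 shows that it does not.

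## 5 WORST-CASE EXAMPLES

### 5.1 Linear Objectives

**Proposition 1.**

*(i) Let $X=[-R,R]$ and $B_f\ge2\epsilon_f/R$. Every rule has Lipschitz constants at least $R^2/(4\epsilon_f)$ in $f$ and $R^2/(4\epsilon_g)$ in $g$. If perturbations are measured by $\operatorname{osc}$, the bounds are $R/(8\epsilon_f)$ and $R/(8\epsilon_g)$. Each bound is witnessed by two problems.*

*(ii) On a cube of radius $R$ in $\mathbb R^n$, every rule has constant at least $R\sqrt n/(8\epsilon_g)$ with respect to $\operatorname{osc}(g-g')$.*

Part (ii) shows that Theorem 2 needs its Euclidean parameter. The next result covers every regularizer chosen without reference to $g$, however it depends on $f$ and the tolerances.

**Proposition 2.** *Let $X=[-1,1]^2$, $f(x)=B_fx_1$ and $\epsilon_f\le B_f/4$. Let $\Psi$ be continuous and strictly convex on $X$. Suppose that $\arg\min_X(g+\Psi)$ is $(\epsilon_f,\epsilon_g)$-optimal for every convex Lipschitz $g$. Then this rule has Lipschitz constant at least $B_f/(48\epsilon_f\epsilon_g)$.*

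### 5.2 Least Squares Objectives

**Proposition 3.** *Use the tolerances (6), with $\zeta\le R/8$. For every $d\ge1$, there are a box in $\mathbb R^{d+1}$, a linear $f$, and $2^d$ least squares objectives satisfying Assumptions 1(i) and 2, on which every rule has Lipschitz constant at least*

$$c_r\,\frac{R\min\{\zeta\sqrt d,\ R\}}{\epsilon_g}.$$

*Here $c_r>0$ depends only on $r$.*

The case $d=1$ is a two-member family and matches Theorem 3(ii). The case $d\ge(R/\zeta)^2$ matches Theorem 3(i).

## 6 CONCLUSION

Under the one-sided criterion, convex simple bilevel optimization is almost as well conditioned as single-level optimization, and this stability is compatible with acceleration. Two questions remain open. We do not know whether the factor $\Lambda$ can be removed from Theorem 1. Also, the selections in Theorems 2 and 3(ii) use the entire family of problems, and we give no efficient implementation of them.

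## A PROOFS OF THE MAIN RESULTS

In A.1 and A.3 we use the scale $R=1$.

### A.1 Proof of Lemma 1

Maximizing (3) in $t$ gives $t_j=\max\{G(x_j),0\}$. Hence $y_j$ minimizes $\lambda_jF(x)+\frac12\|y\|^2$ over the convex set

$$E=\{y=(x,t):x\in X,\ G(x)\le t\}.$$

If $x^*$ solves (P), then $(x^*,0)\in E$. Therefore

$$2\lambda_j\big(F(x_j)-F(x^*)\big)\le1-\rho_j^2.\tag{7}$$

(i) Since $\lambda_0\operatorname{osc}F\le1$, inequality (7) gives $\rho_0^2\le3$. The optimality condition on $E$ is

$$\langle y_j,y-y_j\rangle+\lambda_j\big(F(x)-F(x_j)\big)\ge0\qquad(y=(x,t)\in E).$$

Add twice this inequality at $y=y_{j+1}$ to the corresponding inequality for $j+1$ at $y=y_j$. With $v=y_{j+1}-y_j$, we obtain $\|v\|^2\le\langle y_j,v\rangle$. Thus $\langle y_j,v\rangle\ge0$ and $\|v\|\le\rho_j$, which give $\rho_j\le\rho_{j+1}\le2\rho_j$.

(ii) The first claim follows from (7) and $\lambda_J=1$. For the second,

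$$\frac{9(g(x_j)-g^*)}{\epsilon_g}=G(x_j)-\min_XG\le\rho_j+\frac12\le\frac92.$$

(iii) Drop the index $j$, and assume by symmetry that $t\le4$. Put $k=F'-F$ and $h=G'-G$. Both $G+\frac12\|\cdot\|^2$ and $G'+\frac12\|\cdot\|^2$ have minimum zero. So $h$ is nonnegative at the first minimizer and nonpositive at the second. It therefore vanishes somewhere in $X$, and $|h|\le2[h]$ on $X$.

Adding the quadratic growth inequalities for $\mathcal L(\cdot,t)$ and $\mathcal L'(\cdot,t')$ gives

$$\|x-x'\|^2\le\lambda\big(k(x)-k(x')\big)+t\big(G(x')-G(x)\big)+t'\big(G'(x)-G'(x')\big).$$

We have $tG(x)=t^2$ and $t'G'(x')=t'^2$. We also have $G(x')\le t'-h(x')$ and $G'(x)\le t+h(x)$. Substitution yields

$$\|y-y'\|^2\le\lambda\big(k(x)-k(x')\big)+(t'-t)h(x)+t\big(h(x)-h(x')\big).$$

Since $\lambda\le1$ and $0\le t\le4$, the right-hand side is at most $([k]+6[h])\|y-y'\|$. ∎

### A.2 Proof of Lemma 2

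For $N\le3$, take the identity map and $\Lambda_N=4$. For $N\ge4$, let $d=\lceil\log_2N\rceil$, so that $d+1<N$. Pad $\pi$ with zeros to length $2^d$. For $0\le\ell\le d$, partition the indices into consecutive *blocks of level $\ell$*, each of length $2^\ell$.

**Weights on levels.** Let $\beta_\ell$ be the largest mass of a block of level $\ell$. This sequence is nondecreasing, and $\beta_d=1$. Let $\nu\in\mathcal P_{d+1}$ have cumulative distribution function $\operatorname{clip}(2\beta_\ell-\frac12)$, and put $\omega=W_{d+1}(\nu)$. By the support property of $W_{d+1}$,

$$\omega_\ell>0\quad\Longrightarrow\quad\beta_\ell>\tfrac14,\ \text{ and }\ \beta_{\ell-1}<\tfrac34\ \text{ if }\ell\ge1.\tag{8}$$

**Weights on indices.** Put

$$D_j=\min\Big\{\sum_{i\le j}\pi_i,\ \sum_{i\ge j}\pi_i\Big\}.$$

This number is positive exactly on $H(\pi)$. In each block $I$ of level $\ell\ge1$, mark the endpoints of its two halves. At level zero, mark the single element of each block. Set $q_j^\ell=\pi(I)^2D_j$ if $j$ is marked in the level-$\ell$ block $I$, and $q_j^\ell=0$ otherwise. Define

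$$W_N(\pi)=\sum_{\ell:\,\omega_\ell>0}\omega_\ell\,\frac{q^\ell}{\|q^\ell\|_1}.$$

We claim that each denominator exceeds $1/128$. Let $I$ be a heaviest block of level $\ell$, so that $\pi(I)>1/4$ by (8). If $\ell=0$, its element has $D_j>1/4$. If $\ell\ge1$, the heavier half of $I$ has mass in $(1/8,3/4)$. Mass exceeding $1/8$ then lies on one side of that half, and its endpoint on that side has $D_j>1/8$. This proves the claim. Thus $W_N(\pi)$ is well defined and supported in $H(\pi)$.

**Lipschitz bound.** Let $\delta=d_K(\pi,\pi')$. The mass of each interval changes by at most $2\delta$, so $d_K(\nu,\nu')\le4\delta$. Each $D_j$ changes by at most $\delta$. A block has at most four marks, and hence

$$\|q^\ell-q'^\ell\|_1\le4\sum_I\Big(2\delta\big(\pi(I)+\pi'(I)\big)+\delta\,\pi'(I)^2\Big)\le20\delta.$$

When both $\omega_\ell$ and $\omega'_\ell$ are positive, the normalized vectors differ in $\ell_1$ norm by at most $2\cdot128\cdot20\,\delta=5120\,\delta$. Splitting off the common mass $\min\{\omega_\ell,\omega_\ell'\}$ gives

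$$\|W_N(\pi)-W_N(\pi')\|_1\le\|\omega-\omega'\|_1+5120\,\delta.$$

We may therefore take $\Lambda_N=4\Lambda_{d+1}+5120$. The iteration $N\mapsto\lceil\log_2N\rceil+1$ reaches $3$ in $\log^*N+\mathcal O(1)$ steps. ∎

### A.3 Proof of Theorem 1

**Accuracy.** By Lemma 1(i), $u$ is a cumulative distribution function. If $w_j>0$, then $u_j>0$ and $u_{j-1}<1$, where $u_{-1}=0$. The first condition means that $\rho_j>1$ or $j=J$. The second means that $\rho_{j-1}<2$ or $j=0$, and so $\rho_j\le4$. By Lemma 1(ii), every point in the average is $(\epsilon_f/2,\epsilon_g/2)$-optimal. By convexity, so is the average.

**Stability.** Put $\delta=[F-F']+6[G-G']$. If $\min\{\rho_j,\rho_j'\}\le4$, Lemma 1(iii) gives $|u_j-u_j'|\le\delta$. Otherwise $u_j=u_j'=1$. Hence $d_K(\pi,\pi')\le\delta$, and

$$\|S-S'\|\le\sum_jw_j\|x_j-x_j'\|+\|w-w'\|_1\le(1+\Lambda_{J+1})\delta.$$

Undoing the scaling multiplies both $\delta$ and the output distance by $R$. This proves (4).

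**Computing one saddle point.** Put $L=1+L_{f_1}/\epsilon_f+72L_{g_1}/\epsilon_g$. For $t\in[0,8]$, the function $\mathcal L_j(\cdot,t)$ is $1$-strongly convex, and its smooth part has an $L$-Lipschitz gradient. The same holds for the objective defining $\gamma_0$.

After $k$ steps, FISTA has objective gap at most $2LD^2/(k+1)^2$, where $D$ is the initial distance to the minimizer (Beck and Teboulle, 2009, Theorem 4.4). By strong convexity, each restart of $\lceil\sqrt{8L}\rceil$ steps halves the gap. Thus $\gamma_0$ and

$$q(t)=\min_{x\in X}\mathcal L_j(x,t)$$

can be evaluated within error $e$ using $\tilde{\mathcal O}(\sqrt L)$ operations, with logarithmic dependence on $1/e$.

Suppose $\rho_j\le8$, and fix $\sigma\in(0,1]$. On $[0,8]$, the function $q$ is concave, is $(8+\max_X|G|)$-Lipschitz, and is maximized at $t_j$. Apply ternary search with evaluation error $e$. By concavity, discarding a third of the current interval lowers the maximum over that interval by at most $2e$. A logarithmic number $s$ of steps, with $e=\sigma^2/(32s)$, therefore gives a point $t$ with $q(t_j)-q(t)\le\sigma^2/8$.

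Let $x(t)$ minimize $\mathcal L_j(\cdot,t)$. Strong convexity in $x$ and strong concavity in $t$ imply

$$q(t)\le\mathcal L_j(x_j,t)-\tfrac12\|x(t)-x_j\|^2\le q(t_j)-\tfrac12\|(x(t),t)-y_j\|^2.$$

So $(x(t),t)$ is within $\sigma/2$ of $y_j$. Computing $x(t)$ within distance $\sigma/2$ gives $\tilde y_j\in X\times\mathbb R$ with $\|\tilde y_j-y_j\|\le\sigma$.

**Computing the average.** Take $\sigma=\min\{1,\eta/\Lambda\}$. Compute $\tilde y_0,\tilde y_1,\dots$, and stop at the first index $j_0$ for which $\|\tilde y_{j_0}\|\ge3$ or $j_0=J$. By induction, every visited index has $\rho_j\le8$: either $j=0$, or $\rho_{j-1}<4$. Moreover, $u_j=1$ for $j\ge j_0$.

For $j<j_0$, replace $\rho_j$ by $\max_{i\le j}\|\tilde y_i\|$. These estimates are nondecreasing and have error at most $\sigma$. Keep $u_j=1$ for $j\ge j_0$. Both the exact and the approximate weights vanish beyond $j_0$, and their $\ell_1$ distance is at most $\Lambda_{J+1}\sigma$. The computed average is therefore within $\Lambda\sigma\le\eta$ of $S(f,g)$. At most $J+1$ saddle points are used, which proves (5). ∎

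### A.4 Proof of Lemma 3

Rescale the parameter so that $\tau=4R$. We must construct a $1$-Lipschitz selection.

For each $a\in\mathbb R^m$, choose $p(a)\in X$ belonging to every $\Sigma(\theta)$ with $\|\theta-a\|\le4R$. If there is no such $\theta$, choose any point of $X$. Let $Z$ be the closure of the graph of $p$. For a given $\theta$, minimize

$$\mathbb E\|a-\theta\|^2+\|\mathbb Ea-\theta\|^2+\|\mathbb Eb\|^2\tag{9}$$

over laws $P$ of $(a,b)\in Z$ with finite second moment.

A minimizer exists. Indeed, a minimizing sequence has bounded second moments, so a subsequence converges weakly together with its means. The first term of (9) is lower semicontinuous under weak convergence.

For a minimizer $P$, put $\bar a=\mathbb Ea$, $\bar b=\mathbb Eb$ and $c=2\theta-\bar a$. Differentiating (9) along the segment from $P$ to another law $P'$ gives

$$\int\psi\,d(P'-P)\ge0,\qquad\psi(a,b)=\|a-c\|^2+2\langle\bar b,b\rangle.\tag{10}$$

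We show that $\theta\mapsto\bar b$ is the required selection.

**Membership.** Taking point masses in (10) shows that $P$-almost every $(a,b)$ minimizes $\psi$ on $Z$. Comparison with $(c,p(c))$ gives

$$\|a-c\|^2\le2\langle\bar b,p(c)-b\rangle\le4R^2.$$

It follows that $\|\theta-c\|=\frac12\|\bar a-c\|\le R$, and so $\|a-\theta\|\le3R$ almost surely. Each such pair $(a,b)$ is a limit of pairs $(a_i,p(a_i))$ with $\|a_i-\theta\|\le4R$. Since $\Sigma(\theta)$ is closed and convex, it contains $b$ almost surely, and hence it contains $\bar b$.

**Lipschitz bound.** Add (10) for minimizers at $\theta$ and $\theta'$, testing each against the other. With $v=\bar a'-\bar a$, we obtain

$$\|\bar b'-\bar b\|^2\le\langle c'-c,v\rangle=2\langle\theta'-\theta,v\rangle-\|v\|^2\le\|\theta'-\theta\|^2.$$

Taking $\theta'=\theta$ also shows that $\bar b$ does not depend on the chosen minimizer. ∎

### A.5 Proof of Theorem 2

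If $M_f=M_g=0$, a constant selection suffices. Otherwise, let $\tau=\frac12\min\{\epsilon_f/M_f,\epsilon_g/M_g\}$, omitting any term with zero denominator. Let $\Sigma(\theta)$ be the closed convex set of $(\epsilon_f,\epsilon_g)$-optimal points.

Let $U$ be a nonempty intersection of $\Theta$ with a ball of radius $\tau$. Choose $\theta_i\in U$ with $p^*(\theta_i)\to\inf_Up^*$, and let $x_i$ solve the problem at $\theta_i$. After passing to a subsequence, $x_i\to x$. For every $\theta\in U$,

$$g_\theta(x_i)-g_\theta^*\le\operatorname{osc}(g_\theta-g_{\theta_i})\le\epsilon_g.$$

Adding constants to the $f_\theta$ does not change the sets $\Sigma(\theta)$. We may thus assume from the outset that all $f_\theta$ vanish at a common point. Then $|f_\theta-f_{\theta_i}|\le\epsilon_f$ on $X$, and

$$f_\theta(x_i)\le p^*(\theta_i)+\epsilon_f.$$

In the limit, $x\in\Sigma(\theta)$ for all $\theta\in U$. Lemma 3 completes the proof. ∎

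### A.6 Proof of Theorem 3

(i) Take the Tikhonov point $x$ with $\lambda=\epsilon_g/(2\epsilon_f)$ and $\mu=\epsilon_g/R^2$. It is $R^2/\epsilon_g$-Lipschitz in $g$, and (2) gives $f(x)-p^*\le\epsilon_f$.

Put $s=(g(x)-g^*)/\epsilon_g$. Assumption 2 gives $p^*-f(x)\le B_f\operatorname{dist}(x,X_g^*)\le\epsilon_fs^{1/r}$. Substitution into (2) yields $2s\le1+s^{1/r}$, so $s\le1$.

(ii) Suppose $\|\theta-\theta'\|\le\epsilon_g/\zeta$, and let $x$ minimize $g_{\theta'}$. Compare $x$ with its projection onto $X^*_{g_\theta}$, and let $D$ be the distance between them. We obtain

$$\frac\alpha rD^r\le g_\theta(x)-g_\theta^*\le[g_\theta-g_{\theta'}]\,D\le\frac{\epsilon_g}\zeta D.$$

By (6), $D\le\zeta$, and so $g_\theta(x)-g_\theta^*\le\epsilon_g$. The argument of A.5 now applies with upper-level tolerance zero and $\tau=\epsilon_g/(2\zeta)$. ∎

### A.7 Proof of Proposition 1

(i) Take $f=0$ and $g_\pm(x)=\pm2\epsilon_gx/R$. The output is at most $-R/2$ for $g_+$ and at least $R/2$ for $g_-$. Meanwhile, $[g_+-g_-]=4\epsilon_g/R$ and $\operatorname{osc}(g_+-g_-)=8\epsilon_g$. For the bounds in $f$, take $g=0$ and $f_\pm(x)=\pm2\epsilon_fx/R$.

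(ii) Call two sign vectors *neighbors* if they differ in one coordinate. For any map $v:\{\pm1\}^d\to\mathbb R^d$,

$$\langle z,v(z)\rangle\ge bd/2\ \text{ for all }z\quad\Longrightarrow\quad\|v(z)-v(z')\|\ge b\ \text{ for some neighbors }z,z'.\tag{11}$$

To see this, take $z$ uniform. Some coordinate has $\mathbb E[z_iv_i(z)]\ge b/2$, and this expectation is half the mean increment of $v_i$ in direction $i$.

Now let $b=R/\sqrt n$, $X=[-b,b]^n$, $f=0$ and $g_z(x)=-2\epsilon_g\langle z,x\rangle/(bn)$. The outputs of any rule satisfy the hypothesis of (11), with $d=n$. Neighbors have $\operatorname{osc}(g_z-g_{z'})=8\epsilon_g/n$, which gives the claim. ∎

### A.8 Proof of Proposition 2

Let $T(g)=\arg\min_X(g+\Psi)$ and $Q=[-\frac12,\frac12]^2$. Take any $x\in Q$ and $s\in\partial\Psi(x)$. Then $T(-\langle s,\cdot\rangle)=x$. The lower-level gap for this objective is $\|s\|_1-\langle s,x\rangle\ge|s_1|/2$, so $|s_1|\le2\epsilon_g$.

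Put $v=(-2\epsilon_f/B_f,\ \operatorname{sign}(s_2)/2)$, so that $x+v\in X$. Suppose $\langle s,v\rangle>0$, and consider

$$g(z)=\max\{-\langle s,z-x\rangle,\ -\langle s,v\rangle\}.$$

Since $-s\in\partial g(x)$, we have $T(g)=x$. But $x+v$ minimizes $g$, and $f(x+v)=f(x)-2\epsilon_f$. This contradicts (1).

Therefore $\langle s,v\rangle\le0$. Every subgradient of $\Psi$ on $Q$ thus satisfies

$$|s_2|\le\sigma:=8\epsilon_f\epsilon_g/B_f.$$

Choose $s\in\partial\Psi(0)$, and let $s'=s+(0,3\sigma)$. Since $|s_2'|>\sigma$, the point $T(-\langle s',\cdot\rangle)$ lies outside $Q$, whereas $T(-\langle s,\cdot\rangle)=0$. The Lipschitz constant is at least $1/(6\sigma)$. ∎

### A.9 Proof of Proposition 3

By scaling, assume $R=1$. Put $a=4\zeta\le\frac12$ and $b=1/(2\sqrt d)$. The box $X=[-a,a]\times[-b,b]^d$ lies in the unit ball. For $x=(s,v)$ and $z\in\{\pm1\}^d$, define

$$f(x)=B_fs,\qquad e_z(x)=s+\frac a{bd}\langle z,v\rangle,\qquad g_z=\kappa e_z^2,\qquad\kappa=\frac\alpha r(2a)^{r-2}.$$

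We have $|e_z|\le2a$ on $X$. Changing only $s$ reaches a zero of $e_z$ within $X$, at distance $|e_z(x)|$. Hence Assumption 2 holds. Moreover, $p^*=-B_fa$, attained at $(-a,bz)$.

An $(\epsilon_f,\epsilon_g)$-optimal point has $s\le-a+\zeta$ and $|e_z|\le\sqrt{\epsilon_g/\kappa}\le\zeta$. Consequently,

$$\frac a{bd}\langle z,v\rangle\ge a-2\zeta=\frac a2.$$

By (11), the outputs for some neighbors $z,z'$ are at distance at least $b$.

For these neighbors,

$$|e_z-e_{z'}|\le\frac{2a}d,\qquad[e_z-e_{z'}]\le\frac{4a}{\sqrt d},\qquad|e_z+e_{z'}|\le4a,\qquad[e_z+e_{z'}]\le3.$$

The product rule gives $[g_z-g_{z'}]\le\kappa(6a/d+16a^2/\sqrt d)$. Since $\kappa a=4\cdot8^{r-2}\epsilon_g/\zeta$, the Lipschitz constant of the rule is at least

$$\frac b{\kappa(6a/d+16a^2/\sqrt d)}=\frac\zeta{4\cdot8^{r-2}\,\epsilon_g\,(12/\sqrt d+128\zeta)}\ge\frac{\min\{\zeta\sqrt d,1\}}{560\cdot8^{r-2}\,\epsilon_g}.\qquad∎$$

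## B PROOF OF REMARK 2

Two $k$-element subsets of $\mathbb N$ *interlace* if their increasing enumerations satisfy $a_1\le b_1\le a_2\le\dots\le a_k\le b_k$. We use the following theorem of Kalton (2007). Suppose a map from the $k$-element subsets of $\mathbb N$ into a reflexive Banach space sends interlacing sets to points at distance at most $c$. Then, for each $e>0$, there is an infinite set whose $k$-element subsets have an image of diameter at most $2c+e$.

Suppose Lemma 2 held with one constant $C$ for all $N$. Let $\pi_A$ be the uniform distribution on a $k$-element set $A$. Each $W_N(\pi_A)$ is supported in the finite interval $H(\pi_A)$. A diagonal argument therefore gives limits $w(A)$, with the same support and Lipschitz properties, simultaneously for all $A$.

Interlacing sets satisfy $d_K(\pi_A,\pi_B)\le1/k$. Taking coordinatewise square roots, we obtain

$$\big\|\sqrt{w(A)}-\sqrt{w(B)}\big\|^2\le\|w(A)-w(B)\|_1\le C/k.$$

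On the other hand, every infinite set contains $k$-element sets $A,B$ with $\max A<\min B$. Their images have disjoint supports and are at distance $\sqrt2$ in $\ell_2$. Kalton's theorem gives $\sqrt2\le2\sqrt{C/k}$ for every $k$, a contradiction. ∎
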